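# OPTIMAL RATES FOR SINGULAR EQUATIONS UNDER A MAJORANT CONDITION: RANK ONE VERSUS HIGHER RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case number of evaluations of $F$ and $F'$ needed to approximate a zero of a constant rank system to accuracy $\delta$. The derivative has a nontrivial kernel and satisfies majorant and center-majorant conditions, with quadratic majorant functions, at one solution sufficiently close to the initial point. For rank at least two, every method, even a randomized one, needs order $\log(1/\delta)$ evaluations, and the inexact Gauss-Newton method attains this order. For rank one and at least three unknowns, the same is true of deterministic methods. For randomized methods in rank one and fixed dimension, the exact order is $\log(1/\delta)/\log\log(1/\delta)$. The deterministic order for two unknowns is left open.

**Keywords.** Gauss-Newton method; Majorant condition; Nonisolated zero; Lower bound; Randomized method.

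## 1. Introduction

Models with more unknowns than independent constraints lead to an equation
$$F(x)=0, \tag{1.1}$$
in which $F:D\subset\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $F'$ has constant rank $q\ge1$. Write $k=n-q$ for the dimension of the kernel. A standard solver is the inexact Gauss-Newton method
$$x_{j+1}=x_j-F'(x_j)^\dagger\big(F(x_j)-r_j\big),\qquad \|F'(x_j)^\dagger r_j\|\le\lambda\|F'(x_j)^\dagger F(x_j)\|. \tag{1.2}$$
Here $\dagger$ denotes the Moore-Penrose inverse, and the residual control is of the type introduced by Ypma [15].

Wang [12] and Ferreira [4] showed that the local theory of Newton's method only needs to compare values of $F'$ along segments issuing from a solution $x^*$. This is the majorant condition. Zhou [18] used it for singular systems. Argyros and George [1] added a center-majorant function and restricted domains, in order to tighten the error estimates and save iterations. The theorems of [1] also assume that, for some $\theta<1$ and all $x$ near $x^*$,
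$$\|[I-F'(x)^\dagger F'(x)](x-x^*)\|\le\theta\|x-x^*\|. \tag{1.3}$$
This assumption forces $k=0$ (Lemma 2.4).

We ask how far such estimates can be carried when (1.3) is dropped and any method is allowed. Put $T=\log(1/\delta)$. For the class of Definition 2.1, with its parameters fixed, we obtain the following worst-case numbers of evaluations.

| Case | Deterministic | Randomized |
|---|---|---|
| $k=0$ (classical) | $O(\log T)$ | $O(\log T)$ |
| $q\ge2,\ k\ge1$ | $\Theta(T)$ | $\Theta(T)$ |
| $q=1,\ k\ge2$ | $\Theta(T)$ | $\Theta(T/\log T)$ |
| $q=1,\ k=1$ | $\Omega(T/\log T)$ and $O(T)$ | $\Theta(T/\log T)$ |

Quadratic convergence to nonisolated zeros is known for analytic or sufficiently smooth maps, and under Lipschitz-type conditions not confined to rays from one solution [3, 6, 13, 17]. Pinta [10] proves superlinear convergence under uniform Newton differentiability, at a speed that depends on the map. Yudin and Gasnikov [16] give lower bounds for Lipschitz Jacobians, where the local phase of a solvable nondegenerate system costs only $O(\log T)$. Lower bounds of order $T$ are classical for smooth functions with a sign change [11]; see [9] for the average case and [5] for contractions in high dimension. We know of no earlier result that gives the last three rows of the table.

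The difficulty is that the majorant condition is rigid. Two very different derivatives at nearby points confine $x^*$ to a thin slab (Lemma 4.4). A hard map must therefore be irregular on many scales and regular along every ray from $x^*$, without revealing $x^*$. In rank two we achieve this by making all the slabs contain one line. In rank one, random sampling finds slabs that speed up the iteration.

Several tools are borrowed: nested intervals and resisting oracles [8, 11], Yao's averaging principle [14], and the volume argument of cutting-plane methods [8]. The idea that random sampling can expose derivatives hidden from a deterministic method appears, for stationary points, in Chewi, Bubeck and Salim [2].

Section 2 fixes the setting. The results are stated in Section 3 and proved in Section 4. Sections 5 and 6 give examples and concluding comments.

## 2. Preliminaries

Norms are Euclidean or spectral, and $U(x,t)$ is an open ball. The initial point is $x_0=0$. Fix $1\le q\le\min\{m,n\}$, $r>0$ and $0<L_0\le L<\infty$, and assume throughout that
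$$\varepsilon:=L_0r\le 1/40,\qquad D=U(0,4r).$$

**Definition 2.1.** The class $\mathcal F$ consists of the $C^1$ maps $F:D\to\mathbb R^m$ that have a zero $x^*$ with $\|x^*\|\le r$ such that, for all $x\in D$ and $\varsigma\in[0,1]$, we have $\operatorname{rank}F'(x)\le\operatorname{rank}F'(x^*)=q$ and
$$\|F'(x^*)^\dagger\|\,\|F'(x)-F'(x^*)\|\le L_0\|x-x^*\|, \tag{2.1}$$
$$\|F'(x^*)^\dagger\|\,\|F'(x)-F'(x^*+\varsigma(x-x^*))\|\le L(1-\varsigma)\|x-x^*\|. \tag{2.2}$$
We write $Z=\{x\in D:F(x)=0\}$.

These are the center-majorant and modified majorant conditions of [1] for $g(t)=L_0t^2/2-t$ and $h(t)=Lt^2/2-t$, the functions used in the examples of that paper.

**Definition 2.2.** A *method with $N$ evaluations* chooses $N+1$ points of $D$ in turn. It receives $F$ and $F'$ at each of the first $N$, and outputs the last. Each point is a Borel function of the previous answers, defined for all conceivable answers. In a *randomized* method it may also depend on a random seed. The method knows the parameters of $\mathcal F$, but not $x^*$. Its *error* is the distance from its output to $Z$.

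Let $N_{\rm det}(\delta)$ be the least $N$ for which a deterministic method has error at most $\delta r$ on every $F\in\mathcal F$. Define $N_{\rm ran}(\delta)$ likewise, requiring success with probability at least $1/2$ for each $F$.

Clearly $N_{\rm ran}\le N_{\rm det}$. In all proofs we rescale so that $r=1$ and $\|F'(x^*)^\dagger\|=1$. Then $L_0=\varepsilon$, and $\|x-x^*\|\le5$ on $D$.

**Lemma 2.3.** *Let $F\in\mathcal F$ and $x,y\in D$. Then $F'(x)$ has rank $q$, $\|F'(x)^\dagger\|\le8/7$, and $\|F'(x)-F'(y)\|\le10\varepsilon$. If $\|x\|+\operatorname{dist}(x,Z)<4$, then $x$ has a nearest point $z\in Z$, and $x-z\perp\ker F'(z)$.*

**Proof.** By (2.1), $\|F'(x)-F'(x^*)\|\le5\varepsilon\le1/8$. So the $q$-th singular value of $F'(x)$ is at least $7/8$, and the first assertions follow. A nearest point exists by compactness. By the constant rank theorem, $Z$ is a $C^1$ manifold with tangent space $\ker F'(z)$ at $z$, which gives the orthogonality. ∎

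**Lemma 2.4.** *If $F\in\mathcal F$ satisfies (1.3) near $x^*$ with $\theta<1$, then $k=0$.*

**Proof.** Suppose $v$ is a unit vector in $\ker F'(x^*)$, and put $x=x^*+tv$. Then $\|F'(x)^\dagger F'(x)v\|\le\frac87\varepsilon t$. Letting $t\downarrow0$ in (1.3) gives $\theta\ge1$. ∎

For a given $x^*$, write $\rho=\|x-x^*\|$ and $\mathcal E=(x-x^*)\cdot\nabla$. The operator $\mathcal E$ acts entrywise on vectors and matrices.

**Lemma 2.5.** *Let $r=1$ and $\|x^*\|\le1$. Let $F$ be smooth, with its last $m-q$ components zero. Suppose that $F(x^*)=0$, that $F'(x^*)v=(v_1,\dots,v_q,0,\dots,0)$, and that $\|\mathcal EF'\|\le\varepsilon\rho$ on $D$. Then $F\in\mathcal F$, and $\operatorname{dist}(x,Z)\ge\|F(x)\|/2$ on $D$.*

**Proof.** The derivative of $\varsigma\mapsto F'(x^*+\varsigma(x-x^*))$ has norm at most $\varepsilon\|x-x^*\|$. Integration gives (2.1) and (2.2), both with constant $\varepsilon$. The rank condition is clear. The last claim holds because $\|F'\|\le2$ on $D$. ∎

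## 3. Local Convergence and Lower Bounds

The first theorem follows by standard arguments and serves as the benchmark.

**Theorem 3.1.** *Let $F\in\mathcal F$ and $0\le\lambda\le\varepsilon$. Every sequence (1.2) with $x_0=0$ stays in $D$, converges to a zero of $F$, and satisfies*
$$\operatorname{dist}(x_N,Z)\le(18\varepsilon)^Nr.$$
*If $k=0$ and $\lambda=0$, then $\|x_N-x^*\|\le(2\varepsilon)^{2^N-1}r$.*

The next two theorems are the main results.

**Theorem 3.2.** *There is an absolute constant $c\in(0,1)$ such that the following hold whenever $k\ge1$ and $N\ge0$.*

*(a) If $n\ge3$, every deterministic method with $N$ evaluations has error at least $(c\varepsilon)^{N+2}r$ on some $F\in\mathcal F$.*

*(b) Let $q\ge2$, let $b\ge9$ be an integer, and put*
$$J=N+1+\left\lfloor\frac{8(N+1)}{b-1}\right\rfloor. \tag{3.1}$$
*For every randomized method with $N$ evaluations there is an $F\in\mathcal F$ on which, with probability at least $5/8$, the error is at least $(c\varepsilon/b)^{J+1}r$.*

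**Theorem 3.3.** *Let $q=1$, $k\ge1$ and $T=\log(1/\delta)$. Then*
$$k\le\liminf_{\delta\to0}\frac{N_{\rm ran}(\delta)\log T}{T}\le\limsup_{\delta\to0}\frac{N_{\rm ran}(\delta)\log T}{T}\le(n+1)(n+2).$$

**Corollary 3.4.** *The table in Section 1 holds as $\delta\to0$. In each entry $\Theta(T)$, the lower and upper limits of $N(\delta)/T$ are both $(1+o(1))/\log(1/\varepsilon)$ as $\varepsilon\to0$. Method (1.2) with $\lambda\le\varepsilon$ attains this leading constant.*

This follows by taking logarithms in the theorems, with $b=9+\lceil\log(1/\varepsilon)\rceil$ in Theorem 3.2(b).

**Remark 3.5.** (a) Our hard maps are $C^\infty$ and satisfy (2.2) with $L=L_0$ on all of $D$. The lower bounds remain valid, with the same proofs, if each evaluation returns derivatives of all orders.

(b) The hard map depends on $N$. On each fixed smooth map in $\mathcal F$ the exact iteration is eventually quadratic. What fails for $k\ge1$ is any quadratic estimate that depends only on $g$, $h$ and the initial distance, as the majorizing sequences of [1] do.

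(c) Let $g',h'$ be convex and increasing on $[0,R]$, $R>5r$, with positive right derivatives at $0$ and $g'(5r)-g'(0)\le1/8$. The class defined by these majorants lies between two classes of Definition 2.1. Hence the table holds for it too.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

Suppose $\|x_j\|+\operatorname{dist}(x_j,Z)<4$. Let $z$ be a nearest zero, and put $e=x_j-z$, $A=F'(x_j)$ and $\nu=80\varepsilon/7\le2/7$.

By Lemma 2.3, $e=F'(z)^Tv$ with $\|v\|\le\frac87\|e\|$. Since $(I-A^\dagger A)A^T=0$, we get $\|(I-A^\dagger A)e\|\le\nu\|e\|$. Also $F(x_j)=Ae+R$ with $\|A^\dagger R\|\le\nu\|e\|$. In the identity
$$x_{j+1}-z=(I-A^\dagger A)e-A^\dagger R+A^\dagger r_j,$$
the first two terms are orthogonal. Therefore
$$\|x_{j+1}-z\|\le\big(\sqrt2\,\nu+\lambda(1+\nu)\big)\|e\|\le18\varepsilon\|e\|\le\|e\|/2 .$$
In particular $\|x_{j+1}-x_j\|\le\frac32\|e\|$. By induction, $\operatorname{dist}(x_j,Z)\le(18\varepsilon)^j\le2^{-j}$ and $\|x_j\|\le3(1-2^{-j})$. The steps are summable, so the sequence converges to a point of $Z$.

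If $k=\lambda=0$, then $x_{j+1}-x^*=A^\dagger[A(x_j-x^*)-F(x_j)]$. By (2.1), its norm is at most $\frac87\cdot\frac32\varepsilon\|x_j-x^*\|^2\le2\varepsilon\|x_j-x^*\|^2$. ∎

### 4.2. Proof of Theorem 3.2

Put $K=N+1$. Fix an integer $b\ge9$, so that $K\le J\le2K$ in (3.1). Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-\frac34,\frac34)$.

The letter $C$ denotes constants depending only on $\chi$. Put $\kappa=c_0\varepsilon$. For each map constructed below we shall prove $\|\mathcal EF'\|\le C\kappa\rho$. The absolute constant $c_0\in(0,1]$ is chosen so small that Lemma 2.5 then applies.

**Chains.** A *chain* is given by a root $a_0\in\mathbb R$, a length $\ell_0>0$, slopes $\kappa_j\in(0,\frac18]$ and digits $\omega_j\in\{1,\dots,b\}$, for $1\le j\le3K$. Define
$$\ell_j=\kappa_j\ell_{j-1}/b,\qquad a_j=a_{j-1}+2\omega_j\ell_j,\qquad w_j(t)=(a_j-a_{j-1})\,\chi\Big(\frac{t-a_{j-1}}{\ell_{j-1}}\Big),$$
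and let $I_j=(a_j-\ell_j,a_j+\ell_j)$ for $j\ge0$.

Given the earlier digits, the $b$ possible intervals $I_j$ are disjoint and lie within $\ell_{j-1}/2$ of $a_{j-1}$. So $w_j$ is constant on $I_j$ and has compact support in $I_{j-1}$. Its derivatives vanish outside $I_{j-1}\setminus I_j$, and these sets are disjoint. Moreover,
$$0\le w_j\le2\kappa_j\ell_{j-1},\quad |w_j'|\le C\kappa_j,\quad |w_j''|\le C\kappa_j/\ell_{j-1},\quad \sum_jw_j\le\ell_0/2. \tag{4.1}$$

The *depth* $d(t)$ is the number of $j\in\{0,\dots,3K-1\}$ with $t\in I_j$. For $j>d(t)$, the function $w_j$ vanishes near $t$.

**Lemma 4.1.** *If $d=d(t)<3K$, then $\big|t-a_0-\sum_jw_j(t)\big|\ge\ell_d$.*

**Proof.** The case $d=0$ is clear. For $d\ge1$ we have $a_0+\sum_jw_j(t)=a_{d-1}+w_d(t)$. If $|t-a_{d-1}|\le\ell_{d-1}/2$, this equals $a_d$, and $t\notin I_d$. Otherwise its distance from $t$ is at least $\ell_{d-1}/2-2\kappa_d\ell_{d-1}\ge\ell_{d-1}/4\ge\ell_d$. ∎

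Now take finitely many chains with disjoint intervals $I_0$ and independent uniform digits. A *probe* at $t$ discloses the digits $\omega_1,\dots,\omega_{d(t)}$ of the chain whose $I_0$ contains $t$, if there is one. These digits determine all the functions $w_j$ near $t$.

**Lemma 4.2.** *Let $S$ be the number of distinct digits disclosed by $K$ adaptive probes. Then $\Pr(S>J)\le1/8$ and $\Pr(S\le K)\ge2^{-K}$.*

**Proof.** A probe reads digits in order, and continues after $\omega_j$ only if $t\in I_j$. If $\omega_j$ has not been read before, this has conditional probability at most $1/b$. So the number $Y$ of new digits in a probe satisfies $\Pr(Y\ge1+i\mid\text{past})\le b^{-i}$.

Hence $(S-K)_+$ has mean at most $K/(b-1)$, and Markov's inequality gives the first claim. With probability at least $(1-1/b)^K$, every probe has $Y\le1$. This gives the second. ∎

**The random functions $W,P,B$.** Put
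$$M=144K,\quad \gamma=\frac{4^{-K-2}}M,\quad \tau=\kappa\gamma^2,\quad \ell_0=\frac{\tau}{3M},\quad \sigma_j=\frac{2j}M,\quad \kappa_j=\frac{\kappa\sigma_j^2}4 .$$
Take $M$ chains with these lengths and slopes, with roots $a_0^i=2i\ell_0$ for $1\le i\le M$, and with independent uniform digits. Their intervals $I_0^i$ are disjoint subsets of $(0,\tau)$. Denote their functions by $w_{ij}$.

At any $t$, at most one chain contributes and at most one $w_{ij}'(t)$ is nonzero. Thus (4.1) gives
$$\sum_{i,j}\frac{|w_{ij}'(t)|+|w_{ij}(t)|/\tau}{\sigma_j^2}\le C\kappa. \tag{4.2}$$

For $K\le j\le2K$, the inequality $j!\ge(j/e)^j$ gives
$$\ell_j=\ell_0(\kappa/b)^j\big(j!/M^j\big)^2\ge\ell_0(\kappa/b)^j(144e)^{-2j}.$$
Since $\ell_0=\kappa\,16^{-K-2}/(3M^3)$, there is an absolute $c>0$ with
$$\ell_j/20\ge(c\varepsilon/b)^{j+1}\qquad(K\le j\le2K). \tag{4.3}$$

Choose $\xi\in[0,1/M)$ and $i^*\in\{1,\dots,M\}$ uniformly and independently of everything else. Call the points of $\xi+\mathbb Z/M$ *walls*. Let $s^*\in[-\frac12,\frac12)$ be the wall congruent to $\xi+i^*/M$ modulo $1$.

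Write $\langle s\rangle=\operatorname{dist}(s,\mathbb Z)$. Let $i(s)\in\{1,\dots,M\}$ be congruent to $\lceil M(s-\xi)\rceil$ modulo $M$. This index is constant between consecutive walls, and $\langle s-i(s)/M\rangle\le1/M$. Call a pair $(i,j)$ *active* if $M\langle(i-i^*)/M\rangle\ge4j+1$. Define
$$B(s)=1-\chi\big(\operatorname{dist}(s,\text{walls})/\gamma\big),\qquad P(s)=a_0^{i(s)}B(s),$$
$$\psi_{ij}(s)=\chi\big(\langle s-i/M\rangle/\sigma_j\big),\qquad W(t,s)=\sum_{(i,j)\text{ active}}w_{ij}(t)\psi_{ij}(s).$$

These functions are smooth, because $\sigma_j\le1/24$, $\gamma<1/(2M)$, and $B$ vanishes near the walls. We have
$$|P''|+\tau|B''|\le C\tau/\gamma^2=C\kappa. \tag{4.4}$$
For an active pair, $\langle s^*-i/M\rangle\ge2\sigma_j$. Consequently
$$|s-s^*|\ge\sigma_j\quad\text{on the support of }\psi_{ij}. \tag{4.5}$$
In particular, $W$, $P$ and $B$ vanish for $s$ near $s^*$.

**Lemma 4.3.** *Suppose a possibly randomized procedure chooses $K$ pairs $(t,s)$ adaptively, and after each choice is told the germs of $W,P,B$ there. Let $\Omega_j$ be the event that all $K$ pairs satisfy*
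$$\operatorname{dist}(s,\text{walls})\ge\gamma\quad\text{and}\quad|t-P(s)-W(t,s)|\ge\ell_j/2 .$$
*Then $\Pr(\Omega_J)\ge5/8$ and $\Pr(\Omega_K)>0$.*

**Proof.** Consider an *ideal run*. In it the procedure is told instead the germs of $\sum_{\text{all }i,j}w_{ij}\psi_{ij}$ and of the constants $a_0^{i(s)}$ and $1$. These answers are determined by $i(s)$ and a probe at $t$. The ideal run is independent of $i^*$. Lemma 4.2 applies to it after conditioning on $\xi$ and the seed.

Let $E_1$ be the event that all its points $s$ are at distance at least $\gamma$ from the walls. Fix the digits and the seed. For a given $s$, the index $i(s)$ takes at most two values as $\xi$ varies. So all points of the ideal run belong to a set of fewer than $2^K$ points that does not depend on $\xi$. Therefore
$$\Pr(E_1^c)\le2^K\cdot2\gamma M=2^{-K-3}.$$

Let $E_2$ be the event that $(i,j)$ is active whenever digit $j$ of chain $i$ is disclosed. A chain with $d\ge1$ disclosed digits rules out at most $8d+1\le9d$ values of $i^*$. So, given an ideal run with $S\le2K$, the event $E_2$ fails with probability at most $18K/M=1/8$.

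On $E_1\cap E_2$ every ideal answer is the true answer, so the two runs coincide. Suppose also that $S\le2K$. Let $(t,s)$ be one of the pairs, and put $i=i(s)$. Then $P(s)=a_0^i$, and $\psi_{ij}(s)=1$ for all $j$.

If $t\in I_0^i$, Lemma 4.1 gives $|t-P-W|\ge\ell_{d(t)}\ge\ell_S$. Otherwise $|t-P|\ge\ell_0$ and $0\le W\le\ell_0/2$. In both cases $|t-P-W|\ge\ell_S/2$. It follows that
$$\Pr(\Omega_J)\ge1-\tfrac18-\tfrac18-\tfrac18,\qquad \Pr(\Omega_K)\ge\tfrac78\big(2^{-K}-2^{-K-3}\big)>0 .\qquad∎$$

**Proof of Theorem 3.2 for $q\ge2$.** Subscripts on $x$ now denote coordinates. Put
$$s=x_n,\qquad v=x_2/\tau,\qquad X=x_1/v,\qquad \zeta(v)=\chi(v-1),\qquad x^*=s^*e_n .$$
Recall that $n>q$, and define
$$F(x)=\big(x_1-P(s)-\zeta(v)W(X,s),\ \ x_2-\tau B(s),\ \ x_3,\dots,x_q,\ 0,\dots,0\big).$$
The term with $W$ is read as zero for $v\le1/4$. The map is smooth and equals $(x_1,\dots,x_q,0,\dots,0)$ near $x^*$.

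*The majorant condition.* For an active term $G=\zeta(v)w(X)\psi(s)$, with $w=w_{ij}$ and $\psi=\psi_{ij}$, we have
$$\partial_1G=\frac{\zeta}{v}\,w'\psi,\qquad \partial_2G=\Big(\zeta'\,\frac w\tau-\frac\zeta v\,\frac X\tau\,w'\Big)\psi,\qquad \partial_nG=\zeta w\psi'.$$
The key point is that $\mathcal EX=0$, so $w''$ does not appear in $\mathcal E\nabla G$. Also $\mathcal Ev=v$ and $|\mathcal Es|\le\rho$. On the support of $G$ we have $\frac14\le v\le\frac74$, $0<X<\tau$ and, by (4.5), $\sigma_j\le\rho$. Hence
$$\|\mathcal E\nabla G\|\le C\Big(|w'|+\frac{|w|}\tau+\frac{|w|}{\sigma_j}\Big)\Big(1+\frac\rho{\sigma_j}\Big)\le C\rho\,\frac{|w'|+|w|/\tau}{\sigma_j^2}.$$
By (4.2) and (4.4), $\|\mathcal EF'\|\le C\kappa\rho$. So $F\in\mathcal F$ by Lemma 2.5.

*The error.* A method applied to $F$ is a procedure as in Lemma 4.3. A point $x$ corresponds to the pair $(X,s)$ if $v\ge1/4$, and to $(0,s)$ otherwise. The output is the $K$-th point.

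Suppose $\Omega_j$ occurs. At the output, $F_2=\tau(v-1)$ and $0\le P+W\le\tau$. There are three cases.

- If $|v-1|>\frac12$, then $|F_2|\ge\tau/2$.
- If $|v-1|\le\frac12$ and $|X|>4\tau$, then $|F_1|=|vX-P-W|\ge\tau$.
- If $|v-1|\le\frac12$ and $|X|\le4\tau$, then $\ell_j/2\le|X-P-W|\le|F_1|+4|F_2|$.

Thus $\|F\|\ge\ell_j/10$ at the output, and the error is at least $\ell_j/20$.

Taking $j=J$, using (4.3) and averaging over the random map proves (b). Taking $j=K$ and $b=9$, and decreasing $c$, proves (a) for $q\ge2$. ∎

**Proof of Theorem 3.2(a) for $q=1$.** We first prescribe the answers and then find a map that gives them. When the method evaluates at $z$, answer with the data at $z$ of $(f_z,0,\dots,0)$, where
$$f_z(x)=x_1-P(x_n)-W(z_1,x_n).$$
This is a procedure as in Lemma 4.3, with pairs $(z_1,z_n)$. Take $b=9$ and fix an outcome in $\Omega_K$. Let $Q$ be the set of chosen points, including the output.

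It suffices to construct $f$ that equals $f_z$ near each $z\in Q$ and for which $(f,0,\dots,0)$ satisfies Lemma 2.5. On that map the method makes the same run. Its error is at least $\ell_K/4$, and (4.3) applies.

*Step 1: the choice of $x^*$.* Let $\pi x=(x_{n-1},x_n)$, and recall that $n\ge3$. For $z,z'\in Q$, let $\mathcal L$ be the affine hull of $\pi z$ and $\pi z'$. Call $y\in[-\frac12,\frac12]$ *bad* for this pair if $\operatorname{dist}((y,s^*),\mathcal L)<\tau$.

If $\mathcal L$ is a point, no $y$ is bad, since $|z_n-s^*|\ge\gamma>\tau$. Suppose $\mathcal L$ is a line and $y,y'$ are bad. The triangle with vertices $\pi z$, $(y,s^*)$, $(y',s^*)$ has area at least $\gamma|y-y'|/2$. It has diameter at most $5$ and lies in a strip of width $2\tau$, so its area is at most $10\tau$. Thus $|y-y'|\le20\kappa\gamma$.

Since $20\kappa\gamma K^2<1$, some $y^*$ is bad for no pair. Put $x^*=y^*e_{n-1}+s^*e_n$.

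*Step 2: separation of directions.* Write $\hat x=(x-x^*)/\|x-x^*\|$ and $[t]=\min\{\max\{t,0\},\tau\}$. We claim that
$$\big|[z_1']-[z_1]\big|\le10\,\|\hat z-\hat z'\|\qquad(z,z'\in Q). \tag{4.6}$$
Let $p=z-x^*$, $p'=z'-x^*$ and $\vartheta=\|\hat z-\hat z'\|$. We may assume that $\mu=\|p'\|/\|p\|\le1$. Then $\|p'-\mu p\|=\|p'\|\vartheta\le5\vartheta$. If $\mu<1$, then
$$\pi(p'-\mu p)=(1-\mu)(o-\pi x^*),\qquad o=\frac{\pi z'-\mu\,\pi z}{1-\mu}\in\mathcal L .$$
So Step 1 gives $(1-\mu)\tau\le5\vartheta$, which is also true for $\mu=1$. Since $x_1^*=0$, we obtain
$$\big|[z_1']-[z_1]\big|\le|z_1'-\mu z_1|+\big|[\mu z_1]-[z_1]\big|\le5\vartheta+(1-\mu)\tau\le10\vartheta .$$

*Step 3: interpolation.* Assign the value $[z_1]$ to a small ball around each $\hat z$. By (4.6), this defines a $20$-Lipschitz function if the balls are small enough. A real Lipschitz function extends to $\mathbb R^n$ with the same constant [7]. After mollifying, we have a smooth $Y$ with $\|\nabla Y\|\le20$ that equals $[z_1]$ near each $\hat z$.

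Put $X(x)=Y(\hat x)$ and
$$f(x)=x_1-P(x_n)-W(X(x),x_n).$$
The last two terms vanish for $x_n$ near $s^*$, so $f$ is smooth and equals $x_1$ near $x^*$. Since $W(t,\cdot)=0$ for $t\notin(0,\tau)$, we have $f=f_z$ near each $z\in Q$.

Finally, $\mathcal EX=0$, $\mathcal E\nabla X=-\nabla X$ and $\|\nabla X\|\le20/\rho$. For an active term $G=w(X)\psi(x_n)$, this gives
$$\mathcal E\nabla G=w'(X)(\mathcal E\psi-\psi)\nabla X+w(X)(\mathcal E\psi')e_n .$$
As $\sigma_j\le\rho$ on the support, its norm is at most $C\rho(|w'|+|w|)/\sigma_j^2$. By (4.2) and (4.4), $\|\mathcal Ef'\|\le C\kappa\rho$, as required. ∎

### 4.3. Proof of Theorem 3.3

Let $F\in\mathcal F$ with $q=1$. One evaluation gives $F'(0)=\|F'(0)\|\,vu^T$ with unit vectors $u,v$. Put $f=v^TF/\|F'(0)\|$ and $\Lambda=\max\{1,2L\}$. Since $\|F'(0)\|\ge1-\varepsilon$ and $6\varepsilon/(1-\varepsilon)<1/6$, we have on $D$
$$\|f'(x)-u^T\|\le\tfrac16,\qquad\|f'(x)-f'(x^*+\varsigma(x-x^*))\|\le\Lambda(1-\varsigma)\|x-x^*\|. \tag{4.7}$$

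If $\|y\|<3/2$, then $y$ has a nearest zero $z\in Z$, and $y-z$ is parallel to $\nabla f(z)$ by Lemma 2.3. Hence
$$|f(y)|\ge\big(\tfrac56-\tfrac13\big)\|y-z\|=\tfrac12\operatorname{dist}(y,Z). \tag{4.8}$$

The next lemma turns the majorant condition into a linear constraint on the unknown $x^*$.

**Lemma 4.4.** *For $y,y'\in D$, we have $\big|(f'(y)-f'(y'))(x^*-y)\big|\le6\Lambda\|y-y'\|$.*

**Proof.** For $0<\varsigma<1$, put
$$\Psi_\varsigma(y)=\frac{f(x^*+\varsigma(y-x^*))-\varsigma f(y)}{1-\varsigma}.$$
By (4.7), $\|\Psi_\varsigma'\|\le5\Lambda$ on $D$. Letting $\varsigma\to1$ shows that $\Psi(y)=f(y)+f'(y)(x^*-y)$ is $5\Lambda$-Lipschitz. Now
$$\Psi(y)-\Psi(y')=(f'(y)-f'(y'))(x^*-y)+\big[f(y)-f(y')-f'(y')(y-y')\big],$$
and the bracket has absolute value at most $\|y-y'\|/3$. ∎

**Lemma 4.5.** *Let $\mathcal C\subset\mathbb R^n$ be compact and convex, let $\varphi$ be affine, and let $a,\mu>0$. If $|\varphi(z)|\ge\mu a$ for some $z\in\mathcal C$, then $\mathcal C'=\mathcal C\cap\{|\varphi|\le a\}$ satisfies $\operatorname{vol}\mathcal C'\le6\cdot2^n\mu^{-1}\operatorname{vol}\mathcal C$.*

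**Proof.** Consider the sets $(1-t)\mathcal C'+tz$ with $t=3j/\mu$, for integers $0\le j\le\mu/6$. They lie in $\mathcal C$. They are disjoint, because $|\varphi-t\varphi(z)|\le a$ on each. There are at least $\mu/6$ of them, and each has volume at least $2^{-n}\operatorname{vol}\mathcal C'$. ∎

**Proof of the upper bound.** Put $\eta=T^{-1/(n+2)}$ and $\alpha=12\Lambda\eta$. Let $\delta$ be so small that $\alpha\le(384\cdot2^n\Lambda)^{-1}$. Start with $\mathcal C=\overline U(0,2)$ and repeat the following round.

1. Choose the lexicographically least $z\in\mathcal C\cap\overline U(0,1)$ at distance at least $\eta$ from all earlier choices of $z$. If $|f(z)|>2\eta$, end the round.
2. From $y_0=z$, iterate $y_{i+1}=y_i-\dfrac{f(y_i)}{f'(y_i)u}\,u$, and write $p_i=|f(y_i)|$. As soon as an iterate has $|f|\le\delta/2$, output it and halt. Otherwise stop at the first $i$ with $p_{i+1}>\alpha p_i$.
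3. Sample $y$ uniformly from the segment $[y_i,y_{i+1}]$ until $\Delta=f'(y_i)-f'(y)$ satisfies $|\Delta u|\ge\alpha/3$.
4. Replace $\mathcal C$ by $\mathcal C\cap\{x:|\Delta(x-y_i)|\le8\Lambda p_i\}$.

*The output is correct.* By (4.7),
$$\tfrac67p_j\le\|y_{j+1}-y_j\|\le\tfrac65p_j. \tag{4.9}$$
Since $p_j\le\alpha^jp_0$ until the iteration stops, all points of a round lie in $U(z,4\eta)\subset U(0,3/2)$. By (4.8), any output has error at most $\delta$.

*The set $\mathcal C$ always contains $U(x^*,\delta)$.* In step 4 we have $\|\Delta\|\le1/3$ and $\delta<2p_i$. For $x\in U(x^*,\delta)$, Lemma 4.4 and (4.9) give
$$|\Delta(x-y_i)|\le\tfrac{36}5\Lambda p_i+\tfrac23p_i\le8\Lambda p_i .$$

*There are few rounds.* Suppose $\|z-x^*\|<\eta$. Then $|f(z)|\le2\eta$, and the iterates lie in $U(x^*,5\eta)$, where $f'$ varies by at most $10\Lambda\eta$. So $p_{j+1}\le10\Lambda\eta\cdot\frac65p_j=\alpha p_j$ at every step, and the method halts in this round.

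Hence $x^*$ remains an admissible choice in step 1 until the method halts, and step 1 is always possible. The chosen points are $\eta$-separated, so there are at most $R=(3/\eta)^n$ rounds.

*Sampling is cheap.* By the fundamental theorem of calculus, the mean of $|\Delta u|$ over $[y_i,y_{i+1}]$ is at least $p_{i+1}/\|y_{i+1}-y_i\|\ge5\alpha/6$. Since $|\Delta u|\le1/3$, each sample succeeds with probability at least $\alpha$. So the expected total number of samples is at most $R/\alpha$. With probability at least $1/2$, the total is at most $2R/\alpha$.

*Long rounds shrink $\mathcal C$.* Suppose a round reaches step 4 with index $i\ge1$. By (4.9),
$$\|z-y_i\|\ge\Big(\frac67-\frac65\cdot\frac{\alpha}{1-\alpha}\Big)p_0\ge\frac38p_0 .$$
The vector $z-y_i$ is parallel to $u$; this is where rank one is essential. Therefore
$$|\Delta(z-y_i)|\ge\frac{\alpha p_0}8\ge\frac{\alpha^{1-i}}{64\Lambda}\cdot8\Lambda p_i .$$
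By Lemma 4.5, step 4 multiplies the volume by at most $384\cdot2^n\Lambda\alpha^{i-1}\le\alpha^{i-2}$. The bound $\alpha^{i-2}$ is trivial for $i=0$.

The volume never falls below $(\delta/2)^n$ times its initial value. Summing over the rounds that reach step 4, we get
$$\sum(i-2)\le nH,\qquad H=\frac{\log(2/\delta)}{\log(1/\alpha)} .$$

*The total cost.* Apart from samples, each such round uses $i+2$ evaluations. A round that ends in step 1 uses one, and the last round uses at most $H+2$. Thus, with probability at least $1/2$, the method halts within
$$(n+1)H+4R+3+2R/\alpha$$
evaluations. We stop it if it would exceed this number. Since $H=(n+2+o(1))T/\log T$ and $R/\alpha=O(T^{(n+1)/(n+2)})$, the upper bound follows. ∎

**Proof of the lower bound.** Keep $K,b,J,\kappa$ from Section 4.2. Write $x=(t,s)\in\mathbb R\times\mathbb R^k$, and put $\sigma=\frac12(8K)^{-1/k}$. Take one random chain with $a_0=0$, $\ell_0=\sigma$ and all slopes equal to $\kappa\sigma$. Let $a=a_{3K}$ and $V=\sum_jw_j-a$.

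Choose $s^*$ independently and uniformly in the ball of radius $1/2$ about $0$ in $\mathbb R^k$. Define
$$x^*=(a,s^*),\qquad\psi(s)=1-\chi(\|s-s^*\|/\sigma),\qquad f(t,s)=t-a-V(t)\psi(s).$$
Then $\|x^*\|\le1$, and $f=t-a$ near $x^*$. Since $a$ lies in every $I_j$, (4.1) gives
$$|V|\le4\kappa\sigma^2,\qquad|V'|+|(t-a)V''|\le C\kappa\sigma .$$
The vector
$$\mathcal E\nabla(V\psi)=\big((t-a)V''\psi+V'\mathcal E\psi,\ \ (t-a)V'\nabla\psi+V\mathcal E\nabla\psi\big)$$
therefore has norm at most $C\kappa(\sigma+\rho)$. It vanishes unless $\rho\ge\sigma/2$. So $F=(f,0,\dots,0)$ satisfies Lemma 2.5.

Run a given method on the map with first component $t-\sum_jw_j(t)$ and other components zero. This run is independent of $s^*$. With probability at least $1-K(2\sigma)^k=7/8$, all its $K$ points have $\|s-s^*\|\ge\sigma$. In that case it is also the run on $F$.

By Lemmas 4.1 and 4.2, with probability at least $3/4$ the error on $F$ is at least $\ell_J/2=\frac\sigma2(\kappa\sigma/b)^J$. By averaging, this holds for some fixed $F$.

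For $N=N_{\rm ran}(\delta)$ we conclude that $\delta\ge\ell_J/2$. Theorem 3.1 gives $K=O(T)$. Hence, for fixed $b$,
$$T\le\Big(\Big(1+\frac8{b-1}\Big)K+1\Big)\Big(\frac{\log T}k+O(1)\Big).$$
Let $\delta\to0$ and then $b\to\infty$. ∎

## 5. Numerical Examples

**Example 5.1.** Let $r=1$, $n=2$ and $m=1$. In polar coordinates $(\rho,\phi)$ about a point $x^*$ with $\|x^*\|\le1$, and for an integer $\nu\ge2$, put
$$F(x)=\rho\cos\phi+\frac{\varepsilon}{3\nu}\rho^2\sin\nu\phi .$$
The gradient of the second term is homogeneous of degree one and has norm at most $\varepsilon\rho$. So (2.1) and (2.2) hold with $L_0=L=\varepsilon$ for every $\nu$.

The second derivative in the angular direction is $\frac\varepsilon3(2/\nu-\nu)\sin\nu\phi$. Thus the ordinary Lipschitz constant of $F'$ is unbounded on $\mathcal F$. This is why estimates based on that constant do not conflict with Section 3.

**Example 5.2.** Let $\varepsilon=10^{-3}$. For $\delta=10^{-100}$, Theorem 3.1 guarantees success after $6$ exact steps if $k=0$, and after $58$ steps if $k\ge1$. For $\delta=10^{-200}$ the numbers are $7$ and $115$. By Theorem 3.2(a), the second pattern of growth is asymptotically unavoidable for deterministic methods when $k\ge1$ and $n\ge3$.

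We have not optimized $c$, and we do not claim that the method of Section 4.3 is faster at practical accuracies.

## 6. Conclusion

On the class $\mathcal F$, the quadratic error estimates of the injective case do not extend to nonisolated zeros, whatever method is used. For rank at least two, the inexact Gauss-Newton method with a constant forcing term $\lambda\le\varepsilon$ already has the optimal order of cost, and the optimal leading constant as $\varepsilon\to0$. For rank one and at least three unknowns, it is optimal in the same sense among deterministic methods, while randomization saves a factor of exact order $\log\log(1/\delta)$. For rank one and two unknowns, the deterministic cost lies between the orders $T/\log T$ and $T$, and we have not determined it.
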